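# Decentralized Estimation of Isotropic Gaussian Random Walks on Collision Channels: The Gain Beyond Age Decays Exponentially with Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors in cyber-physical systems often report vectors. This work considers $M$ sensors that observe independent isotropic Gaussian random walks in $\mathbb R^d$ and share a slotted collision channel with collision feedback. Among oblivious policies, which ignore the observed values, round robin is optimal, and its normalized estimation error tends to $1/2$ as $M\to\infty$. We ask how much non-oblivious policies can subtract from this value. Suppose first that the receiver holds the last delivered sample. A centralized scheduler then gains an amount of order $1/d$. The best decentralized gain is positive in every dimension, but for large $d$ it lies between $e^{-0.6d}$ and $e^{-0.21d}$. For policies that never leave the channel idle, we find the exact exponent, $\frac12(1+\sqrt2-\ln(2+\sqrt2))\approx0.593$. It is attained by a round robin that sensors interrupt with deliberate collisions. Finally, we show that the decentralized gain remains exponentially small, with a weaker bound on the exponent, for arbitrary packet contents and arbitrary estimators.

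## I. Introduction

### A. Motivation

A sensor that watches its process can save its transmissions for the moments when the receiver is most mistaken. On a shared channel this freedom has a cost. Nobody else knows when those moments occur, so slots are lost to silence and to collisions.

Chen, Liao and Saeedi Bidokhti [1] weighed these effects for scalar random walks. Their error-based thinning (EbT) policy combines an error threshold with slotted ALOHA. For unit innovation variance, its normalized error is approximately $e/6$, a third of the error of age-based thinning. Round robin has error $1/2$, so EbT beats it because the threshold gain $3$ exceeds the ALOHA loss $e$.

In dimension $d$ the threshold gain is only $(d+2)/d$, and this comparison reverses already at $d=2$. The failure of one protocol, however, says little about the others. *How much can the best decentralized policy gain by looking at a $d$-dimensional source?*

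### B. Related Work

Three lines of work bear on this question.

**Sampling:** For a scalar Wiener process on a dedicated link, level-triggered sampling has a third of the error of periodic sampling [2]. Threshold rules are also optimal under random delay [3] and for multidimensional Wiener processes [4]. These results involve no contention. We use a vector form of the fourth-moment identity in [3].

**Event-triggered versus time-triggered access:** The closest works besides [1] are [5] and [6]. They study noisy integrators under specific access protocols and show that network effects can make event triggering worse than periodic sampling. A similar reversal holds for a level-triggering rule in large consensus networks [7]. Other designs use index policies [8], thresholds for independent observations [9], or irregular repetition slotted ALOHA [10]. We know of no earlier bound that covers all decentralized policies for vector random walks and improves on the centralized bound.

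**Collision resolution:** With Poisson arrivals and ternary feedback, the classical bounds on the maximum throughput are $0.487$ [11] and $0.568$ [12]. They do not apply here, because round robin has throughput one. From Molle's converse [13] we borrow a genie that identifies two participants in each collision. Signaling through deliberate collisions is also a known device, for example in multiplayer bandits [14].

### C. Contributions

We measure the *gain* of a class of policies by how far its best normalized error falls below $1/2$ as $M\to\infty$. The sources are independent isotropic Gaussian random walks throughout. The first three results assume the last-sample estimator of [1].

First, we propose *round robin with interrupts* (RRI). It uses only collision feedback and has a strictly positive gain in every dimension (Theorem 1).

Second, we prove that no decentralized policy gains more than $e^{-(\lambda_0-o(1))d}$, where $\lambda_0=\frac12\ln3-\frac13\approx0.216$ (Theorem 2 and Corollary 1). The centralized gain is of order $1/d$ (Proposition 2). Decentralized sensors therefore retain only an exponentially small fraction of the value of their observations.

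Third, for policies that never leave the channel idle, the converse matches RRI in the exponent. For unrestricted decentralized policies we do not determine the exact exponent.

Finally, we allow arbitrary packet contents and arbitrary estimators, including those that learn from silence and collisions. The decentralized gain is then at most $164e^{-d/800}/d$ (Theorem 3).

Section II gives the model. Sections III and IV treat oblivious and non-oblivious policies, and Section V treats general estimators. Section VI gives numerical values, and Section VII concludes.

### D. Notation

We write $|\cdot|$ for the Euclidean norm or the size of a set, and $x^+=\max(x,0)$. The variable $\chi$ is a chi-square variable with $d$ degrees of freedom, divided by $d$. Let
$$\Lambda(x)=\tfrac12(x-1-\ln x).$$
The Chernoff bounds are $\Pr(\chi\ge x)\le e^{-d\Lambda(x)}$ for $x>1$ and $\Pr(\chi\le x)\le e^{-d\Lambda(x)}$ for $0<x<1$. Since $\Lambda$ is convex, for $x>1$,
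$$\mathbb E(\chi-x)^+\le\int_x^\infty e^{-d\Lambda(y)}dy\le\frac{e^{-d\Lambda(x)}}{d\,\Lambda'(x)}.\tag{1}$$
Together with Cramér's theorem, this gives $\mathbb E(\chi-x)^+=e^{-(\Lambda(x)+o(1))d}$ for fixed $x>1$.

## II. System Model

There are $M\ge2$ nodes and one receiver. Node $i$ observes
$$X_i(k+1)=X_i(k)+W_i(k),\qquad X_i(0)=0,$$
where the $W_i(k)\sim\mathcal N(0,\sigma^2I_d)$ are independent. All errors scale with $\sigma^2$, so we set $\sigma=1$.

In slot $k\ge1$, each node either transmits $X_i(k)$ or stays silent. The *outcome* is idle, success or collision, according to whether zero, one or several nodes transmit. A success delivers the sample, which is usable from slot $k+1$. Any other slot is *wasted*. We regard every $X_i(0)$ as delivered in slot $0$.

If $r$ is the last delivery slot of node $i$ before $k$, its age is $h_i(k)=k-r$. Except in Section V, the receiver uses the last-sample estimator $\hat X_i(k)=X_i(r)$. Put
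$$Z_i(k)=|X_i(k)-\hat X_i(k)|^2/d.$$
The normalized average estimation error (NAEE) of a policy $\pi$ is
$$L^\pi(M,d)=\limsup_{K\to\infty}\frac1{M^2K}\sum_{k=1}^K\sum_{i=1}^M\mathbb E Z_i(k).$$
For $d=1$ this is the metric of [1].

In a *decentralized* policy, the action of node $i$ in slot $k$ is a function of $i$, the path $X_i(0),\dots,X_i(k)$, the past outcomes, and private or shared randomness independent of the sources. Our converses allow this ternary feedback. Our policy needs only to know whether a collision occurred.

A decentralized policy is *oblivious* if it ignores the paths, and *non-idling* if almost surely no slot is idle. A *centralized* policy selects the transmitter using all paths up to the present slot.

The decentralized gain is
$$G(d)=\tfrac12-\liminf_{M\to\infty}\ \inf_{\pi\text{ decentralized}}L^\pi(M,d).$$
Define $G^{\rm ni}(d)$ and $G^{\rm cen}(d)$ likewise for non-idling and centralized policies. All our results also hold with $\limsup$ in this definition.

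## III. Oblivious Policies and Round Robin

We first recall the benchmark.

**Proposition 1.** The minimum NAEE of oblivious policies is $(M+1)/(2M)$, and round robin attains it.

*Proof.* The delivery times are independent of the sources, so $\mathbb EZ_i(k)=\mathbb Eh_i(k)$, as in [1, Lemma 1]. For $j<k$, at most $j$ nodes have age at most $j$. Hence $\sum_ih_i(k)\ge M(M+1)/2$ for $k\ge M$, with equality under round robin. ∎

**Remark 1.** The oblivious lower bound $0.88$ in [1] rests on the throughput limit $0.568$ and does not cover round robin. Round robin needs distinct node labels, but these can be acquired from collision feedback. In frames of $M$ slots, each node picks a random slot until it avoids a collision, and then keeps that slot. The first collision-free frame tells everyone that labeling is complete.

## IV. Non-oblivious Policies

### A. Round Robin with Interrupts

A node with a large error can announce itself by colliding with the scheduled node. If only one node is entitled to do so in each slot, the collision also identifies it.

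> **Algorithm 1: Round robin with interrupts (RRI)**
>
> Fix $s\in(0,1)$ and $\theta>0$, and let $m=\lfloor(1-s)M\rfloor\ge1$. Begin with $M$ slots of round robin.
>
> All nodes maintain a list ordered by age, with the youngest node in position $1$. Exactly $m$ slots after each of its deliveries, a node declares itself *urgent* if its current $Z_i$ is at least $\theta m$. This status lasts until its next delivery. Repeat the following *round*.
>
> **Step 1:** The node in position $M$ transmits. The node in position $m$ also transmits if it is urgent.
>
> **Step 2:** After a collision, the node in position $m$ transmits alone in the next slot.
>
> **Step 3:** The delivered node moves to the front of the list.

RRI is decentralized and non-idling, and each interrupt wastes $u=1$ slot. A centralized scheduler can run the same rule without the collision, which corresponds to $u=0$.

**Lemma 1.** Let $p=\Pr(\chi\ge\theta)$ and $\mu=\mathbb E[(\chi-1)\mathbf 1\{\chi\ge\theta\}]$. For $u\in\{0,1\}$, the policy above satisfies
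$$\limsup_{M\to\infty}L(M,d)\le\frac{1+up}{2}\Big(1+\frac{s^2p}{1-p}\Big)-\frac{s(1-s)\mu}{1-p}.\tag{2}$$

*Proof.* See Appendix A. ∎

**Theorem 1.** Let $s=\sqrt2-1$ and $\theta=2+\sqrt2$. With the last-sample estimator, for every $d\ge1$,
$$\limsup_{M\to\infty}L^{\rm RRI}(M,d)\le\tfrac12-(3\sqrt2-4)\,\mathbb E(\chi-2-\sqrt2)^+<\tfrac12 .$$

*Proof.* Substitute $u=1$ and $\mu=(\theta-1)p+\mathbb E(\chi-\theta)^+$. The right side of (2) becomes
$$\frac12+\frac{p\,[1+s^2-2s(1-s)(\theta-1)]-p^2(1-s^2)-2s(1-s)\mathbb E(\chi-\theta)^+}{2(1-p)}.$$
For the stated parameters the square bracket vanishes, and $s(1-s)=3\sqrt2-4$. ∎

### B. Preliminaries

The converse has two parts. A node cannot influence its own delivery time without wasting slots on average. In high dimension, it is exponentially unlikely to have a reason that justifies this waste.

Fix a decentralized policy. Our finite-horizon bounds will be uniform over policies, so we may condition on the randomization. Each action is then a deterministic function of the node's own path and the past outcomes. We extend these functions arbitrarily to outcome sequences that never occur.

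**Definition 1 (Transcript and surprises).** The *transcript* is built slot by slot. Let $p_j$ be the probability that node $j$ transmits in slot $k$, given the transcript of the earlier slots. For transcripts of probability zero, set all $p_j=0$. The *leader* is the node with the largest $p_j$, with ties broken by index.

A genie reads the action of the leader and then those of the other nodes in index order. It stops when it has found two transmitters or has read every node. The actions read are appended to the transcript.

The *forecast* for the leader is "transmit" if its $p_j$ exceeds $1/2$. Every other forecast is "silent". A node causes a *surprise* if its action is read and differs from its forecast.

The transcript determines each outcome and each successful sender. It is used only in the analysis.

**Lemma 2.** In every slot,
$$w\,\mathbb E[\text{number of surprises}]\le\Pr(\text{the slot is wasted}),$$
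with $w=4/9$ for every decentralized policy and $w=1$ for every non-idling policy.

*Proof.* See Appendix B. ∎

Let $\mathcal F_r$ be generated by all paths up to time $r$. Let $\mathcal H_{i,r}$ be generated by $\mathcal F_r$ and the entire paths of the nodes other than $i$.

**Definition 2 (Shadow run).** The *$(i,r)$-shadow run* coincides with the real run through slot $r$. Afterwards, node $i$ always follows its forecast, computed from the shadow transcript. The other nodes apply their usual rules to their own paths and the shadow outcomes. The maps from transcripts to leaders and forecasts remain those of Definition 1.

**Lemma 3.** The $(i,r)$-shadow run is $\mathcal H_{i,r}$-measurable. Its transcript agrees with the real one in every slot before the first surprise of node $i$ after slot $r$.

*Proof.* The shadow run never consults $X_i$ after time $r$, which gives measurability. Suppose the transcripts agree before slot $k$. Then the reading order, the forecasts and the actions of the other nodes agree in slot $k$. If node $i$ causes no surprise, either it follows its forecast or the genie stops before reaching it. In both cases the two readings coincide. ∎

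Each node thus has a default delivery time that does not depend on its fresh increments. This leads to a stopping problem with a surcharge for missing a fixed date.

Let $B$ be a standard Brownian motion in $\mathbb R^d$ and put $q_t=|B_t|^2/d$. For a bounded stopping time $T$ and a constant $\tau\in(0,\infty]$, define
$$J_w(T,\tau)=\mathbb E\int_0^T(q_t-1)\,dt+\frac12+\frac w2\Pr(T\ne\tau),\qquad \eta_d(w)=-\inf_{T,\tau}J_w(T,\tau).$$
Set
$$\lambda_0=\Lambda(1/3)=0.2159\ldots,\qquad\lambda_1=\Lambda(2+\sqrt2)=0.5931\ldots$$

**Lemma 4.** For all $w\ge0$, we have $0\le\eta_d(w)\le1/d$. As $d\to\infty$,
$$\eta_d(4/9)\le e^{-(\lambda_0-o(1))d},\qquad\eta_d(1)\le e^{-(\lambda_1-o(1))d}.$$

*Proof.* See Appendix C. ∎

### C. A Lower Bound on the NAEE

**Theorem 2.** With the last-sample estimator, for all $M\ge2$ and $d\ge1$, every decentralized policy satisfies
$$L^\pi(M,d)\ge\frac{M+1}{2M}-\eta_d(4/9).$$
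For non-idling policies, $\eta_d(4/9)$ can be replaced by $\eta_d(1)$.

*Proof.* Take $w$ from Lemma 2 and fix a horizon $K$. A delivery of node $i$ in a slot $r\in\{0,\dots,K-1\}$ starts a *cycle*. The cycle consists of the slots $r+1,\dots,r+T$, where $r+T$ is the next delivery slot of node $i$ or $K$, whichever comes first. Let $r+T^\circ$, possibly infinite, be its next delivery slot in the $(i,r)$-shadow run.

Condition on $\mathcal H_{i,r}$. This determines whether a cycle of node $i$ starts at $r$, and it fixes $T^\circ$. We can write $X_i(r+n)-X_i(r)=\sqrt M B_{n/M}$ for a Brownian motion $B$. Then $T/M$ is a bounded stopping time of $B$, and $Z_i(r+n)=Mq_{n/M}$ for $1\le n\le T$.

The event $\{T\ge n\}$ is determined at time $(n-1)/M$, and $q_t-t$ is a martingale. Therefore, conditionally on $\mathcal H_{i,r}$,
$$\begin{aligned}\mathbb E\sum_{n=1}^T\Big(Z_i(r+n)-M-\frac12\Big)&=M^2\,\mathbb E\int_0^{T/M}(q_t-1)\,dt\\&\ge-M^2\Big(\frac12+\frac w2\Pr(T\ne T^\circ)+\eta_d(w)\Big).\end{aligned}\tag{3}$$

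Let $V$ and $\Sigma$ count the wasted slots and the surprises up to slot $K$. There are at most $M+K-V$ cycles, and their lengths sum to $MK$. At most $M$ cycles are cut off by the horizon. By Lemma 3, every other cycle with $T\ne T^\circ$ contains a surprise of its own node. Hence at most $M+\Sigma$ cycles have $T\ne T^\circ$.

Summing (3) over all cycles gives
$$\begin{aligned}\sum_{i,k}\mathbb EZ_i(k)\ge{}&MK\Big(M+\frac12\Big)-\frac{M^2}2(M+K-\mathbb EV)\\&-\frac{wM^2}2(M+\mathbb E\Sigma)-M^2(M+K)\eta_d(w).\end{aligned}$$
By Lemma 2, $w\mathbb E\Sigma\le\mathbb EV$. Divide by $M^2K$ and let $K\to\infty$. ∎

Theorems 1 and 2, Lemma 4 and Cramér's theorem now give the main conclusion.

**Corollary 1.** With the last-sample estimator, $G(d)\ge G^{\rm ni}(d)>0$ for all $d$. As $d\to\infty$,
$$e^{-(\lambda_1+o(1))d}\le G(d)\le e^{-(\lambda_0-o(1))d},\qquad G^{\rm ni}(d)=e^{-(\lambda_1+o(1))d}.$$

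### D. Comparison with Centralized Policies

**Proposition 2.** With the last-sample estimator, $(2/\pi-o(1))/d\le G^{\rm cen}(d)\le1/d$ as $d\to\infty$.

*Proof.* With $w=0$, the proof of Theorem 2 needs neither the genie nor the shadow run, so it applies to centralized policies. This gives $G^{\rm cen}(d)\le\eta_d(0)\le1/d$.

For the lower bound, take $u=0$, $\theta=1$ and $s=\mu/(p+2\mu)$ in (2). Then
$$G^{\rm cen}(d)\ge\frac{\mu^2}{2(p+2\mu)(1-p)}.\tag{4}$$
The variable $\sqrt{d/2}\,(\chi-1)$ has unit variance and converges in distribution to a standard normal variable. Hence $p\to1/2$ and $d\mu^2\to1/\pi$. ∎

## V. General Estimators

Silence and collisions carry information that the last-sample estimator discards. We now let a packet contain its sender's label and entire path to date. The receiver sees all delivered packets, all outcomes and all randomization, and it may use any estimator. The nodes still hear only the outcomes.

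**Theorem 3.** For all $M\ge2$ and $d\ge1$, every decentralized policy and every such estimator satisfy
$$L^\pi(M,d)\ge\frac{M+1}{2M}-\frac{164}{d}\,e^{-d/800}.$$

*Proof.* The proof, given in Appendix D, examines a window of $M$ slots in three steps. **(i)** A node that causes no surprise is estimated as in its shadow run, which reveals nothing about its undelivered increments. **(ii)** Information about the remaining nodes is limited by the description length of the outcomes, of these nodes' labels and of their delivery counts. **(iii)** Apart from an exponentially small term, both effects are outweighed by the age that wasted slots add. ∎

**Remark 2.** The constants in Theorem 3 are not optimized. Since RRI remains available, the decentralized gain is $e^{-\Theta(d)}$ in this setting too.

## VI. Numerical Results

Table I evaluates two achievability bounds, rounded down. The first row is (4). The second comes from (2) with the parameters of Theorem 1. These are values of formulas, not simulations or optimal gains.

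**Table I.** Guaranteed gain over round robin as $M\to\infty$.

| $d$ | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Centralized | 0.133 | 0.096 | 0.065 | 0.040 | 0.024 |
| RRI | $3.0\cdot10^{-2}$ | $8.7\cdot10^{-3}$ | $1.1\cdot10^{-3}$ | $4.6\cdot10^{-5}$ | $1.6\cdot10^{-7}$ |

For $d=1$, the approximate EbT gain from [1] is $1/2-e/6\approx0.047$, which exceeds the RRI guarantee. In dimension $d$, the same approximation suggests an EbT error of $ed/(2(d+2))$. This is worse than round robin for all $d\ge2$, whereas RRI remains strictly better.

## VII. Conclusion and Future Work

For independent isotropic Gaussian random walks on a collision channel, minimizing age is never exactly optimal in the limit of many nodes. Among decentralized policies, however, it is optimal up to a term exponentially small in the dimension. With the last-sample estimator, we found the exact exponent for non-idling policies and showed that a scheduler gains order $1/d$.

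The main open problem is the exponent for policies that may idle. A collision resolution algorithm with throughput $c$ wastes $1/c-1$ slots per packet, whereas an interrupt wastes one. This suggests, though we have not proved it, that extending the exponent $\lambda_1$ to all ternary-feedback policies requires showing that the Poisson random access capacity is at most $1/2$. Anisotropic sources and channels with carrier sensing are further directions.

## Appendix A: Proof of Lemma 1

Number the initial $M$ slots as rounds $1-M,\dots,0$. Every round $n$ ends with one delivery, which starts cycle $n$. The increments of a source after a delivery are independent of the past. We may therefore generate the system by giving each cycle its own independent Gaussian random walk $S^{(n)}$.

The node of cycle $n$ occupies position $m$ in round $n+m$. At least $m$ slots have then elapsed, so its status is defined. For $n+m\ge1$, the interrupt indicator of that round is
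$$I_{n+m}=\mathbf 1\{|S^{(n)}_m|^2\ge\theta md\}.$$
These indicators are independent Bernoulli$(p)$ variables, and round $j$ lasts $1+uI_j$ slots.

A node that does not interrupt is delivered after $M-m$ further uninterrupted rounds. For $n\ge0$, the length of cycle $n$ is therefore
$$T=\sum_{j=1}^m(1+uI_{n+j})+(1-I_{n+m})D.$$
Here $D$ depends only on $(I_j)_{j>n+m}$. It is a sum of $M-m$ i.i.d. variables with geometric tails and mean
$$1+\frac{(1+u)p}{1-p}=\frac{1+up}{1-p}.$$
By the law of large numbers in $L^2$, as $M\to\infty$,
$$\frac{\mathbb ET^2}{M^2}\to(1+up)^2\Big[p(1-s)^2+(1-p)\Big(1-s+\frac s{1-p}\Big)^2\Big]=(1+up)^2\Big(1+\frac{s^2p}{1-p}\Big).$$

The cost of the cycle is $C_n=\sum_{j=1}^T|S^{(n)}_j|^2/d$. The process $Y_j=|S^{(n)}_j|^2/d-j$ is a martingale. Since $T\ge m$, and $T$ depends on $S^{(n)}$ only through $I_{n+m}$,
$$\mathbb EC_n=\mathbb E\frac{T(T+1)}2+\mathbb E[Y_m(T-m)]=\mathbb E\frac{T(T+1)}2+m\mu\,(u-\mathbb ED).$$
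The second equality uses $\mathbb EY_m=0$ and $\mathbb E[Y_mI_{n+m}]=m\mu$. Hence $\mathbb EC_0/(M^2(1+up))$ converges to the right side of (2).

It remains to pass to time averages for fixed $M$. Let $N_K\le K$ be the last round completed by slot $K$. Then $N_K/K\to1/(1+up)$ almost surely. Apart from an initial part of finite mean, the total error through slot $K$ is at most $\sum_{n=0}^KC_n\mathbf 1\{N_K\ge n\}$.

The $C_n$ are identically distributed with finite variance. For any $\gamma>0$, the Cauchy–Schwarz inequality shows that the terms with $n>K/(1+up)+\gamma K$ contribute $o(K)$ in expectation. Thus $L\le\mathbb EC_0/(M^2(1+up))$. ∎

## Appendix B: Proof of Lemma 2

Fix a transcript of positive probability for the earlier slots. It determines the past outcomes and prescribes some actions of individual nodes. With the outcomes fixed, each such action depends on one path only. By induction over slots, the event that this transcript occurs is an intersection of $M$ events, one for each path. Conditionally on it, the paths are independent, and so are the current actions. We prove the lemma under this conditioning.

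Let $p$ be the transmission probability of the leader. For a non-idling policy, $\prod_j(1-p_j)=0$, so $p=1$. There is then one surprise if a collision occurs and none otherwise. This proves the case $w=1$.

In general, let $N$ be the number of transmitters and put $P_n=\Pr(N=n)$. The genie reads $\min(N,2)$ transmitters, and it always reads the leader. The expected number of surprises is therefore
$$2-2P_0-P_1-(2p-1)^+.$$
The slot is wasted with probability $1-P_1$, so we must show that
$$5P_1-8P_0\le1+4(2p-1)^+.\tag{5}$$
This is clear if $p=1$. Otherwise put $\rho_j=p_j/(1-p_j)$, so that $P_0=1/\prod_j(1+\rho_j)$ and $P_1=P_0\sum_j\rho_j$.

*Case $p\le1/2$.* Every $\rho_j\le1$. With $R=\sum_j\rho_j$,
$$\prod_j(1+\rho_j)\ge2^R\ge5R-8,$$
because the minimum of $2^R-5R$ is $-7.04\ldots$. This is (5).

*Case $1/2<p<1$.* Let $\rho>1$ be the odds of the leader. Let $R=\sum\rho_j$ and $Q=\prod(1+\rho_j)$, both taken over the other nodes. After multiplication by $(1+\rho)Q$, inequality (5) becomes
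$$5(R-1)\le(5\rho-3)(Q-1).$$
If $\rho\ge8/5$, this follows from $Q-1\ge R$. Suppose $1<\rho<8/5$. Since $\rho_j\le\rho$,
$$Q-1\ge R+\tfrac12\Big(R^2-\sum\rho_j^2\Big)\ge\tfrac12R(R+2-\rho).$$
The function $(5\rho-3)(R+2-\rho)$ is concave in $\rho$, and it is at least $2(R+1)$ at both $\rho=1$ and $\rho=8/5$. Hence
$$(5\rho-3)(Q-1)\ge R(R+1)=5(R-1)+(R-2)^2+1.\qquad∎$$

## Appendix C: Proof of Lemma 4

Let $\kappa=d/(2(d+2))$ and $x_d=1+2/d$. By Itô's formula, $q_t-t$ and $\kappa q_t^2-\int_0^tq_v\,dv$ are martingales. Thus
$$\mathbb E\int_0^T(q_t-1)\,dt+\frac12=\mathbb Ef(q_T),\qquad f(x)=\kappa x^2-x+\frac12=\kappa(x-x_d)^2-\frac1d.\tag{6}$$
This gives $\eta_d(w)\le1/d$. Taking $T=\tau=1$ gives $\eta_d(w)\ge0$.

Now let $w\in\{4/9,1\}$ and fix a small $\gamma>0$.

**Dates far from $1$.** If $\tau=\infty$, then $J_w\ge w/2-1/d$. If $\tau$ is finite, (6) gives
$$J_w(T,\tau)\ge-\frac1d+\mathbb E\min\{\kappa(\tau\chi-x_d)^2,\ w/2\}.$$
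Suppose $|\tau-1|\ge\gamma$ and $d\ge8/\gamma$. On the event $|\chi-1|\le\gamma/4$, whose probability tends to one, we have $|\tau\chi-x_d|\ge\gamma/4$. Since $\kappa\ge1/6$, it follows that $J_w>0$ for all large $d$, uniformly over such $\tau$ and all $T$.

**Dates near $1$.** Let $|\tau-1|<\gamma$. Stopping at $\tau$ has value $(1-\tau)^2/2\ge0$. We bound what can be saved by stopping earlier or later.

On $\{T<\tau\}$, put $s=\tau-T$. The conditional saving, net of the surcharge, is
$$s(q_T-1)+\frac{s^2}2-\frac w2=s\,(q_T-b(s)),\qquad b(s)=1+\frac w{2s}-\frac s2 .$$

On $\{T>\tau\}$, condition on the path up to $\tau$. The conditional mean of $\int_\tau^T(q_t-1)dt$ equals that of $f(q_T)-f(q_\tau)$. The conditional mean of $q_T$ is at least $q_\tau$. By Jensen's inequality, the saving before the surcharge is at most
$$f(q_\tau)-\min_{x\ge q_\tau}f(x)\le\tfrac12\big((x_d-q_\tau)^+\big)^2.$$

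Since $s\le2$ and $x_d\le3$, the two cases give
$$-J_w\le2\,\mathbb E\big[\mathbf 1\{T<\tau\}(q_T-b(\tau-T))^+\big]+\tfrac92\Pr(q_\tau<x_d-\sqrt w).\tag{7}$$
For $d\ge2/\gamma$, the last probability is at most $e^{-d\Lambda(a_\gamma)}$, where
$$a_\gamma=\frac{1+\gamma-\sqrt w}{1-\gamma}\in(0,1).$$

For the first term of (7), put $\ell=1+2\gamma$ and let $\theta_\gamma$ be the larger root of $(\ell\theta-1)^2=w(2\theta-1)$. As $\gamma\to0$, this root tends to $\theta_0=1+w+\sqrt{w+w^2}$, so $\theta_\gamma>1$ for small $\gamma$. For all $s>0$,
$$b(s)-\theta_\gamma(\ell-s)=\frac{(2\theta_\gamma-1)s^2-2(\ell\theta_\gamma-1)s+w}{2s}\ge0,$$
because the numerator has zero discriminant and a positive leading coefficient.

On $\{T<\tau\}$, let $v$ be the smallest multiple of $\gamma$ exceeding $T$. Then $v<\ell$ and $\ell-(\tau-T)\ge T+\gamma\ge v$. Hence $b(\tau-T)\ge\theta_\gamma v$.

For fixed $v$ and $x>1$, Doob's inequality applied to exponentials of the submartingale $q$ gives
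$$\Pr\Big(\sup_{t\le v}q_t\ge xv\Big)\le e^{-d\Lambda(x)}.$$
There are at most $\ell/\gamma$ possible values of $v$. By the integral bound in (1), the first term of (7) is at most
$$2\sum_v\mathbb E\Big(\sup_{t\le v}q_t-\theta_\gamma v\Big)^+\le\frac{2\ell^2}{\gamma}\cdot\frac{e^{-d\Lambda(\theta_\gamma)}}{d\,\Lambda'(\theta_\gamma)}.$$

**The exponents.** All these bounds are uniform in $T$ and $\tau$. Letting $d\to\infty$ and then $\gamma\to0$ yields
$$\liminf_{d\to\infty}-\frac1d\ln\eta_d(w)\ge\min\{\Lambda(\theta_0),\ \Lambda(1-\sqrt w)\},$$
with the convention $\Lambda(0)=\infty$. For $w=1$, the minimum is $\Lambda(2+\sqrt2)=\lambda_1$. For $w=4/9$, the two entries are $\Lambda((13+\sqrt{52})/9)=0.218\ldots$ and $\Lambda(1/3)=\lambda_0$, and the second is smaller. ∎

## Appendix D: Proof of Theorem 3

We use Anderson's inequality [15] in the following form. If $Y\sim\mathcal N(0,I_d)$ and $y\in\mathbb R^d$ is fixed, then $|Y-y|$ stochastically dominates $|Y|$. In particular, for $a\ge0$,
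$$\mathbb E e^{-a|Y-y|^2/2}\le(1+a)^{-d/2}.\tag{8}$$

As before, condition on the randomization. Put $\gamma=2/27$ and $z=e^{-d/800}$. Fix $k\ge M$ and let $r=k-M$. The *window* consists of the slots $r+n$ with offsets $n=1,\dots,M-1$.

Let $n_i$ be the offset of the last delivery of node $i$ in the window, or $0$ if there is none. Put $t_i=1-n_i/M$ and $e_i=Z_i(k)/M$. We may assume $\mathbb Ee_i<\infty$. Let $V$ count the wasted slots in the window, and let $A$ be the set of nodes that cause a surprise in it. Lemma 2 gives $\mathbb E|A|\le\frac94\mathbb EV$.

The nonzero $n_i$ are distinct offsets of successful slots. Therefore
$$\sum_it_i\ge\frac{M+1}2+\sum_{n\text{ wasted}}\frac nM.\tag{9}$$

**Step (i): nodes outside $A$.** Let $n_i^\circ,t_i^\circ,e_i^\circ$ be the corresponding quantities when the same estimator is applied to the $(i,r)$-shadow run. By Lemma 3, they equal $n_i,t_i,e_i$ when $i\notin A$. Consequently,
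$$(e_i-t_i)\mathbf 1\{i\notin A\}\ge\min\{e_i^\circ-t_i^\circ,\gamma\}-\gamma\mathbf 1\{i\in A\}.$$

Condition on $\mathcal H_{i,r}$, which fixes $n_i^\circ$, and on $X_i$ up to time $r+n_i^\circ$. The shadow estimate is then fixed, while $X_i(k)-X_i(r+n_i^\circ)\sim\mathcal N(0,Mt_i^\circ I_d)$. Hence $e_i^\circ$ stochastically dominates $t_i^\circ\chi$. Since $t_i^\circ\le1$ and $\mathbb E\chi=1$, the minimum above has mean at least $-\mathbb E(\chi-1-\gamma)^+$.

We have $\Lambda'(1+\gamma)=1/29$ and $\Lambda(1+\gamma)\ge\gamma^2/4-\gamma^3/6>1/800$. Thus (1) gives
$$\mathbb E\sum_{i\notin A}(e_i-t_i)\ge-\gamma\,\mathbb E|A|-\frac{29Mz}d.\tag{10}$$

**Step (ii): nodes in $A$.** Let $\Xi$ consist of the outcome sequence in the window, the set $A$, and the numbers of deliveries in the window of the nodes in $A$. Fix a possible value $\xi=(o,A',(m_i)_{i\in A'})$.

Run every node separately, feeding it the fixed outcomes $o$ during the window. Call a slot a *$\xi$-delivery* of a node if the node transmits in it and $o$ declares a success. For $i\in A'$, let $n_i^\xi$ be the offset of its $m_i$-th $\xi$-delivery. Set $n_i^\xi=0$ if $m_i=0$, and $n_i^\xi=M-1$ if there are fewer than $m_i$. Given $\mathcal F_r$, this is a stopping time of the path of node $i$ alone. Put $t_i^\xi=1-n_i^\xi/M$.

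Let $\mathcal K^\xi$ be generated by $\mathcal F_r$, the entire paths of the nodes outside $A'$, and the paths of the nodes $i\in A'$ stopped at $r+n_i^\xi$. On $\{\Xi=\xi\}$, everything the receiver has seen is a fixed function of these data. There are therefore $\mathcal K^\xi$-measurable estimates that equal the true estimates on $\{\Xi=\xi\}$. Denote their normalized errors by $e_i^\xi$.

Given $\mathcal K^\xi$, the increments $X_i(k)-X_i(r+n_i^\xi)$ for $i\in A'$ are independent $\mathcal N(0,Mt_i^\xi I_d)$ variables. Note that we do not condition on $\{\Xi=\xi\}$. By (8),
$$U^\xi=\frac d2\sum_{i\in A'}\big[\ln(1+\gamma t_i^\xi)-\gamma e_i^\xi\big]\qquad\text{satisfies}\qquad\mathbb Ee^{U^\xi}\le1.$$
On $\{\Xi=\xi\}$, we have $t_i^\xi=t_i$ and $e_i^\xi=e_i$ for $i\in A'$.

Assign the weights
$$\nu(\xi)=z^{2V(o)}\prod_{i\in A'}z^2e^{-zm_i},$$
where $V(o)$ counts the wasted slots in $o$. Since $\sum_{m\ge0}e^{-zm}\le1+1/z$,
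$$\mathbb E\big[\nu(\Xi)e^{U^\Xi}\big]\le\sum_\xi\nu(\xi)\le(1+2z^2)^M(1+z^2+z)^M\le e^{4zM}.$$
The window contains at most $M$ deliveries, so Jensen's inequality gives
$$\mathbb EU^\Xi\le\mathbb E\ln\frac1{\nu(\Xi)}+4zM\le\frac d{400}\,\mathbb E[V+|A|]+5zM.$$
Using $\ln(1+\gamma t_i)\ge\gamma t_i-\gamma^2/2$, we obtain
$$\mathbb E\sum_{i\in A}(e_i-t_i)\ge-\frac\gamma2\mathbb E|A|-\frac{\mathbb E[V+|A|]}{200\gamma}-\frac{135Mz}d.\tag{11}$$

**Step (iii): averaging over windows.** Add (10) and (11), and use $\mathbb E|A|\le\frac94\mathbb EV$. The total loss per wasted slot is at most
$$\frac{27\gamma}8+\frac{13}{800\gamma}=\frac14+\frac{351}{1600}<\frac12 .$$
Together with (9), this yields
$$\frac1M\sum_i\mathbb EZ_i(k)\ge\frac{M+1}2+\mathbb E\sum_{n\text{ wasted}}\Big(\frac nM-\frac12\Big)-\frac{164Mz}d .$$

Sum over $k=M,\dots,K$. Except for at most $2M$ slots near the two ends, every wasted slot appears exactly once with each offset $1,\dots,M-1$. Its contributions cancel, because $\sum_{n=1}^{M-1}(n/M-1/2)=0$. The exceptional slots contribute $O(M^2)$, uniformly over policies. Dividing by $MK$ and letting $K\to\infty$ proves the theorem. ∎
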